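# Guiding Cost-Sharing Dynamics without Equal Weights or Random Order

Claude

*Autonomous unpublished manuscript*

**Abstract:** Balcan, Blum and Mansour showed that players who experiment with a proposed solution $B$, and then commit either to it or to best response, reach expected cost $O(\log n\log(nm))\cdot\mathrm{cost}(B)$ in fair cost-sharing games. Their theorem needs equal weights, and it needs the players to move one at a time in uniformly random order. We remove both assumptions and obtain the optimal bound. For players of weight at least 1 and total weight $W$, we prove a factor of $O(\log W)$, valid once everyone has had a turn. Exploration may follow any schedule with a constant fairness parameter, including adversarial and simultaneous ones. After committing, players move one at a time in any order, and greedy players ignore gains below a factor $O(1+\log w_{\max})$; for unit weights they use exact best response. We give a matching lower bound. We also bound the cost of exploration under every cross-monotone, budget-balanced sharing rule in terms of its summability, with no potential function at all.

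## 1 Introduction

In a fair cost-sharing game with $n$ players and $m$ edges, the worst equilibrium can cost $n$ times the optimum, while the best is within a factor $O(\log n)$ [1]. Balcan, Blum and Mansour [3] asked whether players can be guided toward the good states by advice that they do not trust. In their *Learn-then-Decide* model, a low-cost solution $B$ is announced. For a while, each player follows $B$ with probability at least $\beta$ whenever it moves, and best-responds otherwise. Then each player commits to one of the two options. Their main theorem gives expected cost $O(\log n\log(nm))\cdot\mathrm{cost}(B)$ after polynomially many steps, for constant $\beta$.

The proof uses two features of the setting. The players have equal weights, so a single move changes an exact potential by the change in the mover's cost. The mover is uniformly random, so its expected cost is a $1/n$ fraction of the social cost. Both features are fragile. When players have different demands, the game may have no pure equilibrium, let alone a potential [6]. When players move simultaneously, even best responses can increase the potential of an unweighted game.

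We show that neither feature is needed. Our analysis looks at one edge at a time, and shows that an edge cannot stay in use for long unless the players who choose it accept prices adding up to a constant fraction of its cost. The advice, in turn, limits the total of all accepted prices.

### 1.1 Our Results

We divide exploration into *periods*. A schedule that is independent of the players' coins is *$\kappa$-fair* if in each period every player moves with probability at least $1/2$, and at most $\kappa$ times in expectation. Uniformly random order, round robin and fully simultaneous play are all 1-fair.

Our main result (Theorem 6) concerns games with weights in $[1,w_{\max}]$ and total weight $W$. After $O(\log W)$ periods of exploration, the expected *maximum* cost over the entire future is

$$O\!\left(\frac{\kappa}{\beta}\log W\right)\cdot \mathrm{cost}(B).$$

The same holds with $1/\beta^2$ in place of $\kappa/\beta$ against an adaptive adversary who gives each player one turn per period. There are three conditions:

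- The bound applies once every player has had a turn. This is unavoidable, since an initial path can be arbitrarily expensive.
- After committing, players move one at a time, in any order.
- A player committed to greedy behavior switches only to gain a factor $2H(w_{\max})-1$, where $H$ extends the harmonic numbers. For unit weights this factor is 1, and the model includes that of [3]. For general weights nearly this much slack is needed for play to settle, since $o(\log w_{\max}/\log\log w_{\max})$-approximate equilibria need not exist [6].

Best responses during exploration are exact for all weights.

The bound $(\kappa/\beta)\log W$ is tight in all three parameters together, for $\beta\le1/2$ and large $W$ (Theorem 9). The lower bound already holds during exploration. It also shows that no bound polylogarithmic in $n$ and $m$ survives arbitrary weights. For unit weights and constant $\kappa,\beta$, our bound is $O(\log n)$, which matches the price of stability.

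Finally, we treat arbitrary nondecreasing costs shared by any cross-monotone, budget-balanced rule. If the rule is $\alpha$-summable, sufficiently long exploration reaches expected cost $O(\alpha\kappa/\beta)\cdot\mathrm{cost}(B)$ (Theorem 7). For submodular costs shared by the Shapley value, we obtain $O((\kappa/\beta)\log n)$ through the decision phase as well, with exact best responses (Corollary 8).

### 1.2 Related Work

**Guiding dynamics:** The closest work is [3]. We take from it the model, the comparison of each move with the advised move, and the harmonic bound on the effect of commitments. A logarithmic bound for unweighted games was known in the more rigid advertising model of [2], where a fixed random set of players follows the advice while the rest reach equilibrium. Learn-then-Decide has been analyzed for covering games, again with an exact potential and random order [4]. Chawla et al. [5] study a designer who selects improving moves in broadcast games. We know of no earlier Learn-then-Decide guarantee for weighted cost sharing, or for cost sharing under adversarial or simultaneous schedules.

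**Weighted players:** Chen and Roughgarden [6] introduced a logarithmic approximate potential to prove that cheap approximate equilibria exist. Giannakopoulos and Poças [8] improved their bounds, and our condition (1) is a normalized form of conditions in that paper. We use a variant of these potentials that is exact for unit weights.

**General sharing rules:** Summability was introduced by Roughgarden and Sundararajan [14] to measure the efficiency of cost-sharing mechanisms. Equilibria of games with set-dependent costs are studied in [11, 13]. The sampling identity in Lemma 2 is familiar from cost-sharing analyses of sampling algorithms [9].

**Fair schedules:** Our fairness condition is a randomized analogue of the one that Fanelli, Moscardelli and Skopalik [7] use for unguided best response in congestion games.

## 2 A Formal Framework

### 2.1 Notation and Definitions

There are $n\ge2$ players and a finite set of resources. A strategy is a set of resources, such as a path in a directed or undirected graph. Let $N_e(s)$ be the set of users of resource $e$ in state $s$.

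Each resource has a nondecreasing cost function $C_e$ on sets of players, with $C_e(\emptyset)=0$. It also has shares $\xi_e(i,S)\ge0$ for $i\in S$. We always assume that shares are

- *budget-balanced*: $\sum_{i\in S}\xi_e(i,S)=C_e(S)$, and
- *cross-monotone*: $\xi_e(i,U)\le\xi_e(i,S)$ whenever $i\in S\subseteq U$.

Player $i$ pays $\mathrm{cost}_i(s)=\sum_{e\in s_i}\xi_e(i,N_e(s))$, and $\mathrm{cost}(s)=\sum_i\mathrm{cost}_i(s)=\sum_eC_e(N_e(s))$.

Let $\alpha,h\ge1$. The game is *$\alpha$-summable* if for all $e$ and all distinct players $i_1,\dots,i_k$,

$$\sum_{l=1}^k\xi_e(i_l,\{i_1,\dots,i_l\})\le\alpha\, C_e(\{i_1,\dots,i_k\}).$$

An *$(h,\alpha)$-potential* is a family of set functions $P_e$ with $P_e(\emptyset)=0$ such that, for $i\in S$,

$$\xi_e(i,S)\le P_e(S)-P_e(S\setminus\{i\})\le h\,\xi_e(i,S),\qquad P_e(S)\le\alpha\, C_e(S).\tag{1}$$

Adding players one at a time shows that $P_e$ is nondecreasing, that $P_e\ge C_e$, and that the game is $\alpha$-summable. Given such a potential, define

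$$\Phi(s)=\sum_eP_e(N_e(s)),\qquad \Psi(s)=\frac{\Phi(s)+(h-1)\,\mathrm{cost}(s)}{h}\ \ge\ \mathrm{cost}(s).$$

### 2.2 The Model

Play begins in an arbitrary state $s^0$. A state $B$ is proposed, and we write $b=\mathrm{cost}(B)>0$.

**Exploration phase:** In each step, some set of players take a turn, and all of them see the state before the step. Player $i$ adopts $B_i$ with a probability that may depend on the history but is at least $\beta$. Otherwise it plays a best response, with ties broken arbitrarily.

We realize this choice by comparing a fresh uniform variable $u\in[0,1]$ with the player's probability, and call the turn *heads* if $u\le\beta$. Thus turns are heads independently with probability $\beta$, and on heads the player follows $B$.

The steps are grouped into $T$ periods. We allow two kinds of schedule, each with a parameter $\rho$.

- *$\kappa$-fair* ($\kappa\ge1$). The schedule is independent of the players' coins, and players do not see its future. Given the earlier periods, each player has a turn in the next period with probability at least $1/2$, and has at most $\kappa$ turns there in expectation. Set $\rho=\kappa/\beta$.
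- *Adaptive.* Each player has exactly one turn per period. An adversary who sees the whole history decides who moves in each step. Set $\rho=1/\beta^2$.

Uniformly random order is 1-fair with periods of $n$ steps.

**Decision phase:** We define this phase for games with an $(h,\alpha)$-potential. Each player commits in an arbitrary way to $B$ or to greedy behavior. Players then take turns one at a time, in any order. A player committed to $B$ plays $B_i$. A greedy player switches to a best response if $(2h-1)\cdot(\text{new cost})\le(\text{old cost})$, and otherwise stays. For $h=1$ this is ordinary best response.

**Prices:** If player $i$ sees state $s$ and chooses strategy $Q$, the *price* of its turn is

$$\mathrm{cost}_i(Q,s_{-i})=\sum_{e\in Q}\xi_e(i,N_e(s)\cup\{i\}).$$

We count this price even if $Q=s_i$. With simultaneous moves, it can differ from the player's cost after the step. During exploration every price is at most

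$$\mathrm{cost}_i(B_i,s_{-i})\le\sum_{e\in B_i}C_e(\{i\})\le b.\tag{2}$$

## 3 Weighted Fair Cost Sharing

In a *weighted fair cost-sharing game*, player $i$ has weight $w_i\in[1,w_{\max}]$, and $W=\sum_iw_i$. Edge $e$ costs $c_e$ if anyone uses it, and $\xi_e(i,S)=c_ew_i/w(S)$, where $w(S)$ is the total weight of $S$.

For real $x\ge0$, let $H(x)=\int_0^1\frac{1-u^x}{1-u}\,du$. This is the harmonic number at integer $x$. Since $H(1)=1$ and $0\le H'(x)\le1/x$, we have $1\le H(x)\le1+\ln x$ for $x\ge1$.

**Fact 1** *For $x\ge0$ and $w\ge1$,*

$$\frac{w}{x+w}\le H(x+w)-H(x)\le\min\left\{H(w)\frac{w}{x+w},\ \frac{w}{x+1}\right\}.$$

*Hence $P_e(S)=c_eH(w(S))$ is an $(H(w_{\max}),H(W))$-potential.*

**Proof:** The difference equals $\int_0^1u^x\frac{1-u^w}{1-u}\,du$. This is at most $w/(x+1)$ because $1-u^w\le w(1-u)$.

For $v>1$ let $g(v)=(v^w-1)/(v-1)$. By convexity, $g$ is nondecreasing and at least $w$. Substituting $z=u^{x+w}$ gives

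$$(x+w)\bigl(H(x+w)-H(x)\bigr)=\int_0^1g\bigl(z^{-1/(x+w)}\bigr)\,dz.$$

The right side is at least $w$, is nonincreasing in $x$, and equals $wH(w)$ at $x=0$. ∎

We use this potential for weighted games throughout.

**Overview of the Results and Analysis:** Lemma 2 shows that, after a short initial stretch, the prices in a period total $O(\rho b)$ in expectation. Lemma 3 relates the change on one resource to the prices accepted for it, regardless of the order of moves. Lemma 4 reduces the decision phase to a bound on $\Psi$ at the end of exploration. These three lemmas are stated for the general games of Section 2.

A direct use of the approximate potential would lose an extra factor $H(w_{\max})$. Lemma 5 avoids this loss. The potential is inaccurate only when an arriving player accepts a large part of an edge's cost, and in that case the price alone accounts for the edge.

### 3.1 The Main Arguments

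**Lemma 2** *Let $\Pi_r$ be the total price of the turns in period $r$. Then $\mathbf E[\Pi_r]\le\rho\,(1+n^22^{1-r})\,b$.*

**Proof:** Let $F$ contain each player independently with probability $q$, and put

$$\pi_i(q)=\mathbf E\sum_{e\in B_i}\xi_e\bigl(i,(F\cap N_e(B))\cup\{i\}\bigr).$$

The sum inside is independent of the event $i\in F$. By budget balance,

$$q\sum_i\pi_i(q)=\mathbf E\sum_eC_e(F\cap N_e(B))\le b.$$

For a $\kappa$-fair schedule, condition on the whole schedule. Suppose that everyone has a turn before period $r$. Before any step of period $r$, the players whose latest turn was heads are distributed as $F$ with $q=\beta$, and they all follow $B$. By (2) and cross-monotonicity, a turn of player $i$ has expected price at most $\pi_i(\beta)$.

The supposition depends only on the first $r-1$ periods, and it fails with probability at most $n2^{1-r}$. When it fails, each price is still at most $b$. Hence $\mathbf E[\Pi_r]\le\kappa b/\beta+n2^{1-r}\cdot\kappa nb$.

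For an adaptive schedule, draw the coins in advance, one for each player and period. If $r\ge2$, the players with heads in both periods $r-1$ and $r$ follow $B$ throughout period $r$, whatever the order. They are distributed as $F$ with $q=\beta^2$, so $\mathbf E[\Pi_r]\le b/\beta^2$. Finally, $\Pi_1\le nb$. ∎

The next lemma is deterministic. We fix a resource $e$ and omit its subscript.

**Lemma 3** *Consider a run of consecutive exploration steps. Let $S$ and $S'$ be the users of $e$ at its start and end. Let $A$ be the set of players who choose a strategy containing $e$ at some turn of the run, and put $U=S\cup A$. Let $p$ be the total contribution of $e$ to the prices in the run.*

*(a) $C(S')\le C(U)\le C(S)+p$.*

*(b) For every set $M$ of players,*
$$\sum_{i\in(S\cap M)\setminus A}\xi(i,U)\ \ge\ \sum_{i\in S\cap M}\xi(i,S)-p.$$

*(c) Suppose (1) holds, and let $M$ be the set of players who have a turn in the run. Then*
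$$P(S')\le P(S)+(h+1)p-\sum_{i\in S\cap M}\xi(i,S).$$
*In a weighted game with $p<c_e/2$, this also holds with $h$ replaced by 2.*

**Proof:** The users of $e$ always form a subset of $U$. So each $i\in A$ contributes at least $\xi(i,U)$ to $p$, and

$$\sum_{i\in A}\xi(i,U)\le p.$$

The remaining shares in $U$ total at most $C(S)$, which gives (a). The left side of (b) equals

$$C(U)-\sum_{i\in A}\xi(i,U)-\sum_{i\in S\setminus(M\cup A)}\xi(i,U)\ \ge\ C(S)-p-\sum_{i\in S\setminus M}\xi(i,S),$$

and the last expression is the right side of (b).

For (c), list $A\setminus S$ as $i_1,\dots,i_k$ in the order in which they first choose $e$, breaking ties arbitrarily. Let $V_l=S\cup\{i_1,\dots,i_l\}$. The users that $i_l$ sees when it first chooses $e$ lie in $V_l$. Hence $\sum_l\xi(i_l,V_l)\le p$, and (1) gives

$$P(U)\le P(S)+hp.\tag{3}$$

The players in $X=(S\cap M)\setminus A$ leave $e$ and do not return, so $S'\subseteq U\setminus X$. Remove them from $U$ one at a time. By (1) and cross-monotonicity,

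$$P(S')\le P(U)-\sum_{i\in X}\xi(i,U).$$

Together with (b) and (3), this proves the inequality in (c).

In a weighted game with $p<c_e/2$, each $i_l$ has share less than $c_e/2$ in $V_l$. Its weight $w$ is therefore less than $x=w(V_{l-1})$. By Fact 1, adding it raises $P$ by at most $c_ew/(x+1)\le2\xi(i_l,V_l)$. So (3) holds with 2 in place of $h$. ∎

**Lemma 4** *Suppose the game has an $(h,\alpha)$-potential and exploration ends in state $s^*$. Then every state of the decision phase costs at most $\Psi(s^*)+2\alpha b$.*

**Proof:** View a move as removing the player and then inserting it on its new strategy. Removal lowers $\Phi$ by at least the player's old cost, and does not raise the social cost. Insertion raises $\Phi$ by at most $h$ times the player's new cost. It raises the social cost by at most that new cost, because no other share increases. Thus

$$h\,\Delta\Psi\le(2h-1)(\text{new cost})-(\text{old cost}).$$

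So greedy moves do not increase $\Psi$, and a move to $B$ increases it by at most twice the new cost.

Each player committed to $B$ moves there at its first turn and stays. Let $i_1,i_2,\dots$ be those whose advice contains $e$, in order of these turns. The share of $i_l$ on $e$ when it moves is at most $\xi_e(i_l,\{i_1,\dots,i_l\})$. By summability, these shares total at most $\alpha C_e(N_e(B))$. Summing over $e$, the total increase in $\Psi$ is at most $2\alpha b$. Finally, $\mathrm{cost}\le\Psi$. ∎

We now specialize to weighted games.

**Lemma 5** *In a weighted fair cost-sharing game, consider a window of $R\ge4H(W)+6$ consecutive periods, leading from state $s$ to state $s'$ with total price $\Pi$. Conditioned on the history before the window,*

$$\mathbf E[\Psi(s')]\le3\,\mathbf E[\Pi]+H(W)\exp(-R/8)\,\mathrm{cost}(s).$$

**Proof:** Fix an edge $e$ with $c_e>0$, and let $p$ be its contribution to $\Pi$. If $e$ is in use at the start of the $r$th period of the window, let $d_r$ be the fraction of its load at that moment that belongs to players who have a turn in that period. Otherwise let $d_r=1$.

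Under either kind of schedule, $d_r\in[0,1]$ has conditional expectation at least $1/2$. Call $e$ *slow* if it is used in $s$ and $\sum_rd_r<R/4$. By Theorem 10 in Appendix B, an edge used in $s$ is slow with probability at most $\exp(-R/8)$. Any edge contributes at most $H(W)c_e$ to $\Psi$. So slow edges account for the last term of the bound.

Suppose now that $e$ is not slow and has a nonempty set $S'$ of users in $s'$. We claim that

$$c_e\le2p\qquad\text{and}\qquad P_e(S')\le(h+1)p.\tag{4}$$

If $e$ is unused at the start of some period of the window, apply Lemma 3(a) and (c) to the rest of the window, with $S=\emptyset$. This gives (4).

Otherwise, sum Lemma 3(c) over the $R$ periods:

$$P_e(S')\le c_eH(W)+(h+1)p-c_eR/4\le(h+1)p-\tfrac32c_e.$$

This gives the second part of (4). If $p<c_e/2$, we may replace $h$ by 2 in every period. We would then get $P_e(S')\le3p-\frac32c_e<0$, which is impossible. This proves (4).

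By (4), the edge contributes at most $\bigl((h+1)p+2(h-1)p\bigr)/h\le3p$ to $\Psi(s')$. Summing over edges completes the proof. ∎

Our main theorem follows.

**Theorem 6** *Consider a weighted fair cost-sharing game with any initial state and a $\kappa$-fair or adaptive schedule. Let $R=\lceil32\ln W\rceil+10$. Suppose exploration lasts $T\ge2R$ periods and is followed by a decision phase with $h=H(w_{\max})$. Let $Z$ be the largest cost of a state occurring at or after the end of exploration, at a time when every player has had a turn ($Z=0$ if there is no such state). Then*

$$\mathbf E[Z]\le\bigl(6\rho R+2H(W)+2\bigr)\,\mathrm{cost}(B)=O(\rho\log W)\cdot\mathrm{cost}(B).$$

**Proof:** We first note a crude bound. In either phase, the strategy that a player takes or keeps at its turn has price at most $(2h-1)b\le2Wb$. Every share of an edge is at least a $1/W$ fraction of its cost, so the edges of this strategy cost at most $2W^2b$ in total. Once everyone has had a turn, every state therefore costs at most $2W^3b$.

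Let $\mathcal E$ be the event that everyone has a turn in the first $T-R$ periods. Its complement has probability at most $n2^{-R}$, so it contributes at most $n2^{-R}\cdot2W^3b\le b$ to $\mathbf E[Z]$.

By Lemma 2, the last $R$ periods have expected total price at most $2\rho Rb$. The event $\mathcal E$ is determined before these periods. If $s^*$ is the state at the end of exploration, Lemma 5 gives

$$\mathbf E[\mathbf 1_{\mathcal E}\Psi(s^*)]\le6\rho Rb+H(W)\exp(-R/8)\cdot2W^3b\le6\rho Rb+b.$$

Lemma 4, with $\alpha=H(W)$, finishes the proof. ∎

**Variations:** During exploration we used only that a greedy player picks a strategy priced no higher than its advice. Any such response may replace best response.

Also, $T$ can be any number of periods beyond $2R$. The bound therefore holds at the end of each such period when players never commit and always use exact best responses. This covers the Smoothly Adaptive model of [3], for any number of players of each type and any learning rate, for as long as the probabilities stay at least $\beta$.

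## 4 General Sharing Rules

We now show that summability alone controls the cost of exploration. In place of a potential, we order the users of a resource by the time at which they leave it for good. If a resource stays expensive while the prices accepted for it are small, this ordering violates summability.

**Theorem 7** *Consider an $\alpha$-summable game as in Section 2.1, with a $\kappa$-fair or adaptive schedule. Let $T\ge c\,\alpha\log\bigl(2n+\mathrm{cost}(s^0)/b\bigr)$, where $c$ is a sufficiently large absolute constant.*

*(i) The expected cost after $T$ periods of exploration is $O(\rho\alpha)\cdot\mathrm{cost}(B)$.*

*(ii) If the game has an $(h,\alpha)$-potential, the expected maximum cost in the decision phase is also $O(\rho\alpha)\cdot\mathrm{cost}(B)$.*

**Proof:** Let $x_t$ be the expected cost after $t$ periods, and let $R=\lceil4\alpha\rceil$. Consider the window of periods $t+1,\dots,t+R$, and let $\bar\Pi$ be its expected total price.

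Fix a resource, and let $p$ be its contribution to the prices in the window. For $0\le r\le R$, let $S_r$ be its users after period $t+r$. Let $A_r$ be the players who choose it in the remaining periods of the window, and put $U_r=S_r\cup A_r$. Then $U_0\supseteq U_1\supseteq\dots\supseteq U_R$.

For $r<R$, let $M_r$ be the players with a turn in period $t+r+1$. The players in $(S_r\cap M_r)\setminus A_r$ leave in that period and do not return within the window. Hence they lie in $U_r\setminus U_{r+1}$.

Order $U_0$ by listing $U_R$ first, then $U_{R-1}\setminus U_R$, and so on. The prefix ending at a player of $U_r\setminus U_{r+1}$ is contained in $U_r$. By summability and cross-monotonicity, and then Lemma 3(b) applied to the periods after $t+r$,

$$\alpha\,C(U_0)\ \ge\ \sum_{r=0}^{R-1}\ \sum_{i\in U_r\setminus U_{r+1}}\xi(i,U_r)\ \ge\ \sum_{r=0}^{R-1}\ \sum_{i\in S_r\cap M_r}\xi(i,S_r)-Rp.$$

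Lemma 3(a) gives $C(U_0)\le C(S_0)+p$. Now sum over resources and take expectations. Each player belongs to $M_r$ with conditional probability at least $1/2$, so

$$\frac12\sum_{r=0}^{R-1}x_{t+r}\le\alpha x_t+(\alpha+R)\bar\Pi.$$

Lemma 3(a) also gives $x_{t+R}\le x_{t+r}+\bar\Pi$ for every $r$. Averaging over $r$,

$$x_{t+R}\le\frac{2\alpha}{R}x_t+\Bigl(\frac{2\alpha}{R}+3\Bigr)\bar\Pi\le\frac12x_t+\frac72\bar\Pi.\tag{5}$$

Let $r_0=\lceil2\log_2n\rceil$. For $t\ge r_0$, Lemma 2 gives $\bar\Pi\le2\rho Rb$. For every $t$, Lemmas 2 and 3(a) give

$$x_t\le\mathrm{cost}(s^0)+\rho(t+2n^2)b.\tag{6}$$

Choose $t_0\in[r_0,r_0+R)$ congruent to $T$ modulo $R$. Iterating (5),

$$x_T\le14\rho Rb+2^{-(T-t_0)/R}x_{t_0}.$$

By (6) and the choice of $T$, this is $O(\rho\alpha b)$, proving (i).

For (ii), let $y_t$ be the expectation of $\Phi$ after $t$ periods, so $y_t\le\alpha x_t$. For $t\ge r_0$, Lemmas 2 and 3(c) give

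$$y_{t+1}\le y_t-\tfrac12x_t+2(h+1)\rho b\le\Bigl(1-\frac1{2\alpha}\Bigr)y_t+2(h+1)\rho b.$$

Using (6) again,

$$y_T\le4\alpha(h+1)\rho b+\exp\Bigl(-\frac{T-r_0}{2\alpha}\Bigr)\alpha x_{r_0}=O(h\rho\alpha b).$$

So the expectation of $\Psi$ at the end of exploration is at most $y_T/h+x_T=O(\rho\alpha b)$. Now apply Lemma 4. ∎

**Corollary 8** *Suppose every $C_e$ is nondecreasing and submodular and is shared by the Shapley value. Under a $\kappa$-fair or adaptive schedule, $O\bigl(\log n\cdot\log(2n+\mathrm{cost}(s^0)/b)\bigr)$ periods of exploration suffice for the expected maximum cost in the decision phase to be $O(\rho\log n)\cdot\mathrm{cost}(B)$. Here greedy players use exact best responses.*

**Proof:** Shapley shares of such functions are nonnegative, budget-balanced and cross-monotone [12]. By [10], they equal $P_e(S)-P_e(S\setminus\{i\})$, where $P_e(S)=\sum_{k=1}^{|S|}\bar C_k/k$ and $\bar C_k$ is the average of $C_e$ over the $k$-subsets of $S$. Since $\bar C_k\le C_e(S)$, this is a $(1,H(n))$-potential. Apply Theorem 7. ∎

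## 5 Conclusions and Future Directions

Untrusted advice leads cost-sharing dynamics to low cost without equal weights, random order or sequential exploration. For weighted fair cost sharing under $\kappa$-fair schedules, the worst-case loss is $\Theta((\kappa/\beta)\log W)$ when $\beta\le1/2$ and $W$ is large.

**Open questions and future directions.** We do not know the best dependence on $\beta$ for adaptive schedules. It would also be useful to find the smallest switching threshold that preserves Theorem 6, and a natural decision phase for summable rules that have no approximate potential.

## A A Lower Bound for Weighted Players

In the construction below, heavy players keep opening new edges. Successively lighter players then keep each of these edges in use for $\Omega(\log W)$ periods.

**Theorem 9** *Fix $0<\beta\le1/2$ and $\kappa\ge1$. Let $K$ be an integer that is sufficiently large in terms of $\beta$ and $\kappa$, and let $L\in\{1,\dots,K\}$. There is a weighted fair cost-sharing game on a directed graph, with $n,m=K^{\Theta(1)}$ and $\log W=\Theta(L\log K)$, together with a proposal of cost $\Theta(\mathrm{OPT})$, an initial state and a $\kappa$-fair exploration process, with the following property. For every integer $T\in[K^2,2^K]$, the expected cost after $T$ periods is*

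$$\Omega\!\left(\frac\kappa\beta\log W\right)\cdot\mathrm{cost}(B).$$

*The same lower bound holds for $\mathbf E[Z]$ in Theorem 6. All implied constants are absolute.*

With $L=1$ the weights are polynomial in $n$. With $L=K$ the loss is $n^{\Omega(1)}$.

**Proof:** Set

$$\Lambda=\tfrac12\ln K,\quad \tau=1/\kappa,\quad J=\lfloor\kappa L\Lambda/2\rfloor,\quad d=\lceil2\log_2J\rceil,\quad Q=K^{20},$$

$$a=\frac1{16\beta K^2},\qquad\delta_l=\frac{4^{-l}}{16K^2},\qquad\eta=\frac1{16K^3L\,2^d}.$$

For large $K$ we have $\kappa,1/\beta\le K$, $\Lambda\ge\tau$, $2\le J\le K^2$ and $2^d\le2K^4$. It follows that

$$\frac aQ<\eta<\frac a{2K},\qquad\frac{2Ka}Q<\frac{\delta_d}3.\tag{7}$$

*The game.* There is one *common edge* of cost 1, and there are $K^2$ disjoint gadgets. A gadget is a complete binary tree of depth $d$, directed away from its root. At depth $l\in\{1,\dots,d\}$, left edges cost $4\delta_l$ and right edges cost $3\delta_l$. Each leaf is followed by a *leaf edge* of cost $a$. A gadget has three kinds of players.

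- One *opener*, of weight $Q^L$, uses either the common edge or a route from the root through a leaf edge. Its advice is the common edge.
- Each left edge has a *signal player*, of weight $Q^L$, who uses either that edge or a private edge of cost 0. Its advice is the left edge.
- Each leaf edge has $K$ *riders* of each level $j=1,\dots,L$, of weight $Q^{L-j}$. A rider uses either that leaf edge or a private edge of cost $\eta$. Its advice is the private edge.

Every player has its own source and sink, joined to its options by directed edges of cost 0. Sources have no incoming edges and sinks have no outgoing edges, so no other paths arise.

We have $1\le\mathrm{cost}(B)\le1+\frac18+\frac1{16}$. Every state uses the common edge or a leaf edge in every gadget, so $\mathrm{OPT}\ge\min\{1,K^2a\}\ge1/8$. The claimed sizes of $n$, $m$ and $W$ are immediate.

*The process.* Initially the openers are in their trees, and all other players are on private edges. Turns are given by independent Poisson clocks, of rate $\kappa$ for openers and signal players and rate 1 for riders. With periods of unit length this is $\kappa$-fair, and for $\kappa=1$ the order is uniformly random. Openers follow the advice with probability $\beta$, and the others with probability $1/2$.

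*Best responses.* A greedy signal player takes its private edge. So the signal players evolve independently of one another and of everyone else.

A rider's share of its leaf edge is at most $a/Q$ if a heavier player is there, and at least $a/(2K)$ otherwise. By (7), a greedy rider chooses the leaf edge exactly when a heavier player is on it.

At depth $l$, the opener pays $3\delta_l$ to go right. To go left it pays $2\delta_l$ if the signal player is present, and $4\delta_l$ otherwise. Its share of any leaf edge lies in $[a-2Ka/Q,\,a]$. By (7), the cost of the rest of the route varies by less than $2\sum_{l'>l}\delta_{l'}+\delta_d/3\le\delta_l$. Hence its cheapest tree route turns left exactly where the signal player is present. This route costs at most $2a$.

If at most $6\beta K^2$ openers use the common edge, its price is at least $1/(7\beta K^2)>2a$. We may therefore study a *modified process*, with the same clocks and coins, in which greedy openers must use their trees. The two processes agree until some opener's turn finds more than $6\beta K^2$ openers following the advice.

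At any fixed time, the number of such followers is dominated by a binomial variable with mean $\beta K^2$. By the Chernoff bound, the expected number of turns before time $T$ that find too many is at most $\kappa K^2T\,2^{-6\beta K^2}$. Also, the probability that some player has no turn by time $T$ is at most $n\exp(-T)$. So, except with probability $1/100$, the processes agree up to time $T$ and everyone has had a turn. From now on we consider one gadget in the modified process.

*Many leaf edges are opened.* Place $J$ disjoint slots of length $2\tau$ in $[T-L\Lambda,T]$. Call a slot *good* if the opener has a turn in its first half, the last such turn is greedy, and it has no turn in the second half. This has probability at least $(1-1/e)/(2e)>1/10$. In a good slot, the opener occupies a single leaf edge throughout the second half.

Condition on the opener's clock and coins, and let $G$ be the number of good slots. The decisive turns of two good slots are at least $\tau$ apart. Given the signals at the earlier turn, each of the $d$ signals along the chosen route has the opposite state at the later turn with probability at least $(1-1/e)/2>0.3$, independently. The two turns therefore select the same leaf with probability at most $0.7^d\le1/J$.

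The expected number of distinct selected leaves is thus at least $G-\binom G2/J\ge G/2$. Without the conditioning, it is at least $J/20$.

*Opened edges stay in use.* Suppose the opener occupies a leaf edge throughout $[t,t+\tau]$. Let $I_j=[t+(j-1)\Lambda,\ t+(j-1)\Lambda+\tau]$. Let $\mathcal A_j$ be the event that some level-$j$ rider of this edge has a turn in $I_j$, is greedy at its last such turn, and has no turn during the time $\Lambda$ following $I_j$.

Each rider does this independently with probability $\frac12(1-e^{-\tau})e^{-\Lambda}\ge1/(4\kappa\sqrt K)$. So $\mathcal A_1,\dots,\mathcal A_L$ all hold with probability at least

$$1-K\exp\bigl(-\sqrt K/(4\kappa)\bigr)\ge1/2.$$

If a heavier player is present throughout $I_j$, the rider given by $\mathcal A_j$ takes the edge and remains until the end of $I_{j+1}$. By induction, the edge is in use throughout $[t,t+L\Lambda]$. For the second half of a good slot, this interval contains $T$.

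The events $\mathcal A_j$ involve only the riders' clocks and coins. These are independent of the good slots and the selected leaves. Let $Y\le J$ count the selected leaf edges that are in use at time $T$. Then $\mathbf E[Y]\ge J/40$, and discarding the exceptional event loses at most $J/100$. Summing over the gadgets, both the expected cost at time $T$ and $\mathbf E[Z]$ in the original process are at least

$$K^2a\cdot\frac J{100}=\frac J{1600\beta}=\Omega\!\left(\frac\kappa\beta L\log K\right).\qquad∎$$

## B Hoeffding-Azuma

Lemma 5 uses the following standard form of the Hoeffding-Azuma inequality, with $\mu=1/2$ and $\lambda=R/4$.

**Theorem 10** *Let $d_1,\dots,d_R\in[0,1]$ be adapted to a filtration $(\mathcal F_r)$, with $\mathbf E[d_r\mid\mathcal F_{r-1}]\ge\mu$ for all $r$. Then for every $\lambda>0$,*

$$\Pr\Bigl[\sum_{r=1}^Rd_r\le\mu R-\lambda\Bigr]\le\exp(-2\lambda^2/R).$$
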